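\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newcommand{\FPD}{\texttt{FastPD}}
\newcommand{\TSP}{\texttt{TreeSHAP-path}}

\title{Short Proofs for Tree-Based Estimation of Partial Dependence Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partial dependence (PD) functions underlie both PD plots and SHAP values. Liu, Steensgaard, Wright, Pfister and Hiabu showed that their algorithm \FPD{} estimates all PD functions of a tree consistently, in time linear in the number of observations, whereas path-dependent \texttt{TreeSHAP} can converge to the wrong value and can explain equivalent trees differently. We give short proofs of these results. For \texttt{TreeSHAP}, we place a split on an irrelevant feature above two copies of a stump. Two of the three SHAP values to be compared are then zero without calculation, and the third is half the difference of two frequencies. For \FPD{}, one induction over the nodes identifies the output with an average of ordinary predictions. The only outside result used is the strong law of large numbers.
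\end{abstract}

\section{Introduction}
Tree ensembles are commonly explained by fixing some features and averaging the prediction over the others. This gives the partial dependence (PD) functions of \citet{friedman}, whose Shapley values are the (interventional) SHAP values. Friedman also proposed a fast approximation based on the number of observations in each node. Path-dependent TreeSHAP \citep{lundberg}, written \TSP{} below, returns the Shapley values of that approximation.

The main result of \citet{liu} has two halves. Their algorithm \FPD{} is consistent and has linear cost in the number of observations, while \TSP{} is inconsistent and depends on which tree represents the model. For the first half they expand a tree into rectangle indicators, factor each indicator, and match the two factors with the two steps of the algorithm. For the second they evaluate three cooperative games on a numerical example, twelve coalition values in all, and then make a separate calculation for the limit.

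Both defects of \TSP{} had been exhibited earlier by \citet{filom}, whose pair of trees is tuned so that even the ranking of the features changes. On the algorithmic side, \citet{zern} obtained linear cost for SHAP values, and \citet{woodelf} recently improved on the running time of \FPD{} by encoding root-to-leaf paths as pseudo-Boolean formulas.

\subsection{Contribution}
We prove both halves of the result of \citet{liu}, namely their Propositions 3.1 and 3.2 together with the exactness and complexity of \FPD{}. There are two simplifications.

First, we explain a feature that the model ignores. Its population SHAP value is zero, and so is its estimate in a tree that never tests it. Inconsistency and dependence on the representation thereby become the same claim, that one number is nonzero. Using an irrelevant but correlated feature is an idea of \citet{sundararajan} and \citet{janzing}, who apply it to Shapley values of conditional expectations; \citet{molnar} repeats their warning for TreeSHAP. Our step is to realize the conditional and the marginal game of such an example by two trees for the same function.

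Second, we verify the two steps of \FPD{} together, through one identity that holds at every node. This removes the expansion into rectangles, and with it the need to describe which observations are stored at a leaf and which leaves a query visits. We follow hybrid points through the tree, a device familiar from interventional TreeSHAP \citep{lundberg,laberge}. The operation count and the final appeal to the strong law were already short, and we keep the arguments of \citet{liu} for them.

Section~\ref{sec:pd} recalls the quantities to be estimated. Section~\ref{sec:est} defines the estimators and states the results. Complete proofs are in Appendix~\ref{app}.

\subsection{Notation}
Write $[d]=\{1,\dots,d\}$ and $\overline S=[d]\setminus S$. For $x,z\in\mathcal X\subseteq\mathbb R^d$, the \emph{hybrid point} $(x_S,z_{\overline S})$ agrees with $x$ on $S$ and with $z$ elsewhere. As the definition of PD functions requires, hybrid points belong to $\mathcal X$ and all functions are measurable. The observations $X^{(1)},X^{(2)},\dots$ are iid with law $P_X$. The first $n_b$ of them form the background sample, whose empirical distribution is $\hat P$.

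\section{Background: PD-Based Explanations}\label{sec:pd}
The PD functions of $m:\mathcal X\to\mathbb R$ are
\[
v_S^m(x_S)=\mathbb E_{P_X}[m(x_S,X_{\overline S})],\qquad S\subseteq[d].
\]
The target $m$ may be a fitted model, or a ground truth that fitted models approximate. At a fixed point $x$, the numbers $v_S=v_S^m(x_S)$ form a cooperative game, and the SHAP value of feature $k$ is
\begin{equation}\label{eq:shap}
\phi_k^m(x)=\frac1d\sum_{S\subseteq[d]\setminus\{k\}}\binom{d-1}{|S|}^{-1}\bigl(v_{S\cup\{k\}}-v_S\bigr).
\end{equation}
The normalization $1/d$ has no bearing on the results.

\section{Estimators of PD Functions}\label{sec:est}
Replacing $P_X$ by $\hat P$ gives the empirical PD function
\begin{equation}\label{eq:emp}
\hat v_{S,n_b}^m(x_S)=\frac1{n_b}\sum_{i=1}^{n_b}m(Z^{(i)}),\qquad Z^{(i)}=(x_S,X^{(i)}_{\overline S}).
\end{equation}
Direct evaluation at $n_e$ points takes $n_bn_e$ predictions for each $S$. The two estimators below avoid this product when $m$ is a decision tree.

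An inner node $j$ of a tree has a split feature $d_j$, a threshold $t_j$ and children $l_j,r_j$. A point $z$ \emph{chooses} $l_j$ if $z_{d_j}<t_j$, and $r_j$ otherwise. We write $j[z]$ for the chosen child. A leaf $j$ predicts the value $c_j$. Table~\ref{tab:rules} gives the recursion behind each estimator.

\begin{table}[ht]
\centering
\caption{The two recursions for a point $x$ and a feature set $S$. Each returns its value at the root.}\label{tab:rules}
\smallskip
\begin{tabular}{lll}
\toprule
Node $j$ & \TSP{}: $H(j)$ & \FPD{}: $G(j)$\\
\midrule
leaf & $c_j$ & $c_j\,|D_S^{(j)}|/n_b$\\[2pt]
inner, $d_j\in S$ & $H(j[x])$ & $G(j[x])$\\[2pt]
inner, $d_j\notin S$ & $\bigl(N_{l_j}H(l_j)+N_{r_j}H(r_j)\bigr)/N_j$ & $G(l_j)+G(r_j)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The Path-Dependent Method}
Let $N_j$ count the background observations that pass through node $j$, and let $\tilde v_S=H(\mathrm{root})$. This is defined once $N_j>0$ at all inner nodes. The \TSP{} estimate $\hat\phi_k^m(x)$ is \eqref{eq:shap} with $\tilde v$ in place of $v$.

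\begin{proposition}[Inconsistency of \TSP{}]\label{prop:path}
There are a distribution $P_X$ with full support on $\mathcal X=\{0,1\}^2$, a point $x'\in\mathcal X$ and distinct trees $A,B$ computing the same function such that
\begin{enumerate}
\item[(i)] $\hat\phi_1^A(x')\neq\hat\phi_1^B(x')$ holds almost surely for all sufficiently large $n_b$, and with positive probability for each $n_b\ge2$;
\item[(ii)] $\lim_{n_b\to\infty}|\hat\phi_1^A(x')-\phi_1^A(x')|>0$ almost surely.
\end{enumerate}
\end{proposition}

Part (i) contains what \citet{liu} establish, which is disagreement with positive probability at $n_b=2500$. Our trees are shown in Figure~\ref{fig:trees}. The root of $A$ has no effect on predictions. It does, however, decide which observations supply the weights below it, so that fixing $x_1$ conditions the distribution of $X_2$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[level distance=9mm,
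  level 1/.style={sibling distance=26mm},
  level 2/.style={sibling distance=13mm},
  every node/.style={draw,rounded corners,font=\footnotesize}]
\node {$x_1<1/2$}
  child {node {$x_2<1/2$} child {node {$0$}} child {node {$1$}}}
  child {node {$x_2<1/2$} child {node {$0$}} child {node {$1$}}};
\node at (6,0) {$x_2<1/2$} child {node {$0$}} child {node {$1$}};
\end{tikzpicture}
\caption{The trees $A$ (left) and $B$ (right). Both compute $x\mapsto x_2$ on $\{0,1\}^2$.}\label{fig:trees}
\end{figure}

\subsection{The \FPD{} Algorithm}
We recall Algorithms 1 and 2 of \citet{liu}.\footnote{Their pseudocode prints $<$ in the first algorithm and $\le$ in the second. Both steps must break ties as the tree does, so we use $<$ throughout.}

\paragraph{Augmentation.}
Let $T_j$ be the set of features tested strictly above node $j$. The node receives one list of sample indices for each key $U\subseteq T_j$, starting from the list $[n_b]$ at the root. An inner node passes each list whose key contains $d_j$ to both children. It divides every other list between them, sending $i$ to $j[X^{(i)}]$. If $d_j\notin T_j$, both children also receive an undivided copy of each list, with $d_j$ added to its key.

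For any $S\subseteq[d]$, let $D_S^{(j)}$ be the list at $j$ with key $S\cap T_j$. The three operations above are the cases $d_j\in S\cap T_j$, $d_j\notin S$ and $d_j\in S\setminus T_j$. Thus augmentation follows one rule:
\begin{equation}\label{eq:rule}
D_S^{(j)}\text{ is copied to both children if }d_j\in S;\quad
\text{otherwise each }i\in D_S^{(j)}\text{ goes to }j[X^{(i)}].
\end{equation}

\paragraph{Evaluation.}
Given $x$ and $S$, the output is $G(\mathrm{root})$ from Table~\ref{tab:rules}. It depends on $S$ only through the split features that $S$ contains, and it is computed once for each such subset. For a sum of trees, the outputs are added.

\subsubsection{Complexity and Consistency of \FPD{}}
The reason \FPD{} works is that, along the evaluation, index $i$ moves just as the hybrid point $Z^{(i)}$ moves during prediction. At a feature in $S$ all hybrid points follow $x$, and at any other feature each follows its own observation.

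\begin{proposition}[Exactness, complexity and consistency of \FPD{}]\label{prop:fast}
\leavevmode
\begin{enumerate}
\item[(i)] For every tree or finite sum of trees $m$, every background sample, and all $S$ and $x$, \FPD{} returns $\hat v^m_{S,n_b}(x_S)$.
\item[(ii)] For a tree of depth $D$ with $F$ distinct split features, \FPD{} evaluates all PD functions at $n_e$ points in $O(2^{D+F}(n_b+n_e))$ operations.
\item[(iii)] Let $P_X$ be arbitrary and let $m:\mathcal X\to\mathbb R$ be bounded. Let $\hat m_{n_b}$ be functions, possibly trained on the background sample, with $\sup_{z\in\mathcal X}|\hat m_{n_b}(z)-m(z)|\to0$ almost surely. Then for all $S\subseteq[d]$ and $x\in\mathcal X$,
\[
\lim_{n_b\to\infty}\hat v_{S,n_b}^{\hat m_{n_b}}(x_S)=v_S^m(x_S)\quad\text{almost surely}.
\]
In particular, this holds for $\hat m_{n_b}=m$.
\end{enumerate}
\end{proposition}

By (i), part (iii) is a statement about the output of \FPD{} whenever the algorithm applies. In (ii) we count as \citet{liu} do: operations on keys and table lookups have unit cost, and sets $S$ containing the same split features share one output.

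\section{Discussion}
The two estimators treat a split on a fixed feature differently. \FPD{} sends its whole list along with $x$, which amounts to overwriting that feature. \TSP{} keeps only the observations that agree with $x$ at the split, which amounts to conditioning. Tree $A$ isolates this difference, since its root does nothing else.

The same construction works for every distribution with dependent features, as we show in Appendix~\ref{app:general}. That extension is not needed for the results above. It does not say how large the bias is in fitted ensembles, for which we refer to the experiments of \citet{liu}.

\appendix
\section{Proofs}\label{app}
We use the strong law in the following form: averages of bounded iid random variables converge almost surely to their mean.

\subsection{Proof of Proposition~\ref{prop:path}}
\begin{proof}
Let $X_1$ be a fair bit, and obtain $X_2$ by flipping it independently with probability $1/4$. Take $x'=(1,1)$ and the trees of Figure~\ref{fig:trees}. Both compute $x_2$, and $B$ never tests $x_1$, so
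\[
\phi_1^A(x')=\hat\phi_1^B(x')=0.
\]
Almost surely both values of $X_1$ eventually occur in the sample, and the recursion for $A$ is then defined. If $2\in S$, it reaches only leaves of value $1$, so $\tilde v_{\{1,2\}}=\tilde v_{\{2\}}$. If $2\notin S$, the stump on the side $x_1=a$ returns $\hat P(X_2=1\mid X_1=a)$. The root selects $a=1$ when $S=\{1\}$, and averages with weights $\hat P(X_1=a)$ when $S=\emptyset$. By \eqref{eq:shap} and the strong law,
\[
2\hat\phi_1^A(x')=\hat P(X_2=1\mid X_1=1)-\hat P(X_2=1)
\;\longrightarrow\;\frac34-\frac12>0\quad\text{almost surely}.
\]
This proves (ii) and the first claim of (i). For the second, the difference is positive whenever the set of observed points is $\{(0,0),(1,1)\}$, an event of positive probability for each $n_b\ge2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fast}}
\begin{proof}
(i) Since \eqref{eq:emp} is linear in $m$, it suffices to treat one tree. Let $f_j$ be the function computed by the subtree at $j$. We show by induction from the leaves that
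\begin{equation}\label{eq:inv}
n_b\,G(j)=\sum_{i\in D_S^{(j)}}f_j(Z^{(i)}).
\end{equation}
At a leaf both sides equal $c_j|D_S^{(j)}|$. If $d_j\in S$, every $Z^{(i)}$ chooses the child $j[x]$, which by \eqref{eq:rule} inherits the whole list. So \eqref{eq:inv} is the identity for that child. If $d_j\notin S$, each $Z^{(i)}$ chooses $j[X^{(i)}]$, the child to which \eqref{eq:rule} sends $i$. So \eqref{eq:inv} is the sum of the identities for the two children. At the root, \eqref{eq:inv} is the claim.

(ii) There are fewer than $2^{D+1}$ nodes, and $2^F$ sets of split features. Each pair of a node and a set costs $O(n_b)$ to form the list and record its length, and then $O(1)$ per evaluation point.

(iii) Replacing $m$ by $\hat m_{n_b}$ changes the average \eqref{eq:emp} by at most $\sup_z|\hat m_{n_b}(z)-m(z)|$, which tends to zero almost surely. The variables $m(Z^{(i)})$ are bounded and iid with mean $v_S^m(x_S)$, so the strong law finishes the proof.
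\end{proof}

\section{Extension to Arbitrary Dependent Features}\label{app:general}
\begin{proposition}
Let $P_X$ be a distribution on $\mathbb R^d$ that is not a product measure. Then there are a feature $k$, a point $x'\in\mathbb R^d$ and trees $A,B$ computing the same function such that, almost surely, $\phi_k^A(x')=\hat\phi_k^B(x')=0$ for all large $n_b$, while $\hat\phi_k^A(x')$ converges to a nonzero constant.
\end{proposition}

\begin{proof}
For suitable thresholds, the events $E_s=\{z:z_s<t_s\}$ are not mutually independent. Choose a minimal $K\subseteq[d]$ with $P_X(\bigcap_{s\in K}E_s)\neq\prod_{s\in K}P_X(E_s)$. Then $|K|\ge2$, and every proper subfamily of $(E_s)_{s\in K}$ is independent. Also $0<P_X(E_s)<1$ for $s\in K$, since a null event would make both sides vanish and an event of probability one could be dropped. Fix $k\in K$ and put $Q=\bigcap_{s\in K\setminus\{k\}}E_s$. Then $P_X(Q\mid E_k)\neq P_X(Q)$.

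Let $B$ test the events $E_s$, $s\in K\setminus\{k\}$, in turn, returning $0$ at the first failure and $1$ if none fails. Let $A$ test $E_k$ above two copies of $B$. Each inner node is determined by a proper subfamily and so has positive probability. Hence, almost surely, the estimates are defined for all large $n_b$. Both trees compute the indicator of $Q$ and $B$ never tests feature $k$, which gives the two zeros.

Take $x'$ in $E_k$ and outside every other $E_s$, and consider the recursion for $A$ with $S\subseteq[d]\setminus\{k\}$. If $S$ meets $K$, no leaf of value $1$ is reached, so $\tilde v_{S\cup\{k\}}=\tilde v_S=0$. Otherwise the ratios of node counts telescope, and $\tilde v_{S\cup\{k\}}-\tilde v_S=\hat P(Q\mid E_k)-\hat P(Q)$. Thus $\hat\phi_k^A(x')$ is a fixed positive multiple of this difference, whose almost sure limit is nonzero by the strong law.
\end{proof}

\end{document}
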